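\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Opportunistic Group Scheduling in Heterogeneous MIMO Networks: Rounds, Reports and System Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

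\begin{abstract}
In this work, we determine how much coordination is needed to schedule groups of heterogeneous users in a multi-user MIMO system. The base station has $r$ antennas and uses joint decoding or dirty paper coding, under average power constraints. The channels are independent, with arbitrary known distributions of finite logarithmic moment. Each user sees only its own channel and decides by itself whether to report it. Reports are exact, they are broadcast after each round, and only users who reported are served. We give a threshold algorithm which, with $L$ rounds and $N$ reports on average, loses a fraction $O(1/L^2+r/N)$ of the centralized sum capacity, for any number of users and any SNR. The same bound holds for the entire capacity region, with the sum capacity in place of $r$.

For the sum capacity, both terms are necessary in the worst case. If $r\le N\le r^2/1280$ and $L^2\log(2rN)$ is at most a small constant times $r$, the worst-case loss of the best protocol is $\Theta(1/L^2+r/N)$. For large arrays, a fraction $1-\varepsilon$ of the capacity thus takes $\Theta(r/\varepsilon)$ reports and, unless the number of reports is exponential in $r$, $\Theta(1/\sqrt{\varepsilon})$ rounds.
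\end{abstract}

\section{Introduction}
Consider a base station with $r$ antennas and a large population of $K$ users. To gain from both spatial multiplexing and multi-user diversity, it should serve in each slot a group of users whose channels are strong and point in complementary directions. A centralized scheduler finds this group by collecting all $K$ channel matrices, at a cost which grows much faster than the gain. The alternative is self-selection: a user looks at its own channel, and speaks only if it is likely to be needed.

When one user is served per slot, the users are ordered by a scalar, and a threshold singles out the best ones. A group is a different matter. Whether a user is needed depends on the directions occupied by the others, and in a heterogeneous network these need not average out. The base station can announce what it has heard and ask again, but each such round adds delay. In this work, we find the order of the worst-case capacity loss as a function of the number of rounds and the number of users who speak.

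\subsection{Related Work}
Multi-user diversity goes back to \cite{KH}. In \cite{QB03}, a distributed threshold rule was shown to retain a fraction $1/e$ of the centralized throughput, and the splitting algorithm of \cite{QB04} finds the best of $K$ i.i.d.\ users in a bounded expected number of mini-slots. Thresholds were used to reduce feedback in \cite{GA}. Our starting point is the work of Kampeas, Cohen and Gurewitz \cite{KCG12}, who analyzed threshold scheduling for \emph{non-identically distributed} MIMO users, with quality of service (QoS) constraints. There, one user is served in each slot, its capacity is approximated by a Gaussian variable, and $K\to\infty$.

Scaling laws for serving groups of Rayleigh users were given in \cite{SH,YG}. The closest results to ours are those of Bayesteh and Khandani \cite{BK}, who also measure feedback by the mean number of reporting users. For i.i.d.\ Rayleigh fading, with the antennas and the SNR fixed and $K\to\infty$, they showed that the ratio to the sum capacity can tend to one if and only if this number diverges. One round suffices in that regime. On the uplink, \cite{KCG13} showed that a one-round norm threshold with a linear receiver attains the optimal scaling law, again for i.i.d.\ Rayleigh users. We know of no earlier bound on the loss which tends to zero uniformly in the number of users, their distributions and the SNR.

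If all channels are known, selecting $O(r/\varepsilon)$ good vectors is a problem in spectral sparsification and optimal design \cite{BSS,MSTX}. Here the selection must be made by users who do not see each other. Several of our tools come from that area and from neighboring ones. We use sampling by leverage scores \cite{SS}, including their online version \cite{CMP}. Querying an element according to its chance of being in the optimum is common in stochastic sparsification \cite{BDH,DKP}, and collecting the relevant constraints over several rounds is the idea of Clarkson's algorithm \cite{Cl}. Our averaging step is that of the Frank--Wolfe method \cite{Ja}. The converse on rounds adapts pointer chasing \cite{NW}, and is in the spirit of the lower bounds on interaction in markets of \cite{DNO}.

\subsection{Main Contribution}
We give a distributed algorithm which imitates a given centralized scheduler, without raising the average power of any user. With $L$ rounds and $N$ reports on average, it attains at least a fraction
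\[
1-\frac{32}{(L+4)^2}-\frac{12r}{N}
\]
of the sum capacity (Theorem~\ref{thm:sum}). The channels must be independent, with known distributions of finite logarithmic moment. They are otherwise arbitrary, and the result is not asymptotic. With the sum capacity in place of $r$, the bound holds for the entire capacity region (Theorem~\ref{thm:region}), hence for every feasible vector of QoS rates.

We then show that the bound on the sum capacity has the right order for large arrays. If $L^2\log(2rN)\le cr$, where $c>0$ is an absolute constant, there is a network in which every protocol loses a fraction $c/L^2$ (Theorem~\ref{thm:rounds}). In particular, a one-round threshold rule loses a constant fraction in the worst case, unless exponentially many users pass it. If $r\le N\le r^2/1280$, there is a network in which every protocol loses a fraction $r/(1280N)$, regardless of the number of rounds (Theorem~\ref{thm:reports}). Thus, in this range, self-selection needs only a constant factor more users than a scheduler which sees all the channels has to serve in the worst case.

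Section~\ref{sec:prelim} gives the model. Section~\ref{sec:alg} describes and analyzes the algorithm, and Section~\ref{sec:hetero} derives the capacity guarantees. Sections~\ref{sec:rounds} and~\ref{sec:reports} prove the two converses, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
The base station receives
\[
\mathbf{y}=\sum_{i=1}^K\bH_i\mathbf{x}_i+\mathbf{n},\qquad \mathbf{n}\sim\mathcal{CN}(0,I),
\]
where $\bH_i$ has $r$ rows and one column per antenna of user $i$. The matrices $\bH_1,\dots,\bH_K$ are independent, are drawn anew in each slot, and satisfy $E\log(1+\|\bH_i\|)<\infty$. Their distributions are known to all, and user $i$ knows $\bH_i$. Logarithms are natural, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $[j]=\{1,\dots,j\}$.

\subsection{Centralized Capacity}
A \emph{schedule} $\bQ=(\bQ_1,\dots,\bQ_K)$ consists of random transmit covariance matrices with $E\tr\bQ_i<\infty$. It is \emph{centralized} if it is a function of all the channels and of an independent randomization. For $A\subseteq[K]$, let
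\[
\bZ_i=\bH_i\bQ_i\bH_i^\dagger,\qquad \bZ_A=\sum_{i\in A}\bZ_i,\qquad C_A(\bQ)=E\log\det(I+\bZ_A).
\]
These quantities are finite. With joint decoding, the schedule achieves the polymatroid
\[
\mathcal{R}(\bQ)=\Big\{R\in\mathbb{R}_+^K:\ \sum_{i\in A}R_i\le C_A(\bQ)\ \text{ for all }A\Big\}.
\]
The power constraint is either individual, $E\tr\bQ_i\le P_i$, or a sum constraint, $\sum_iE\tr\bQ_i\le P$. The capacity region $\mathcal{C}$ is the closure of the union of $\mathcal{R}(\bQ)$ over the centralized schedules which meet the constraint \cite{TH,MZC}. The sum capacity $\Cs$ is the supremum of $C_{[K]}(\bQ)$ over these schedules.

By duality \cite{VJG}, the rates of any uplink covariances in a slot are achieved on the downlink channels $\bH_i^\dagger$ by dirty paper coding, with the same total power and the same served users, and conversely. Hence, our results under a sum constraint describe the downlink as well.

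\subsection{Reporting Protocols}
The \emph{private state} of a user is its channel together with its private randomness. A protocol runs in rounds at the start of each slot. In round $t$, each user which is still silent decides whether to report, based on its private state and on the history $\cF_{t-1}$. A report contains the user's identity, its channel, and possibly more of its private state. The reports of the round are then broadcast and added to the history. The initial history $\cF_0$ may contain public randomness. After the last round, the base station assigns covariances, as a function of the history, to the users who reported. The others do not transmit.

An \emph{$(L,N)$-protocol} has at most $L$ rounds and at most $N$ reports on average. We write $\mathcal{C}(L,N)$ and $\Cs(L,N)$ for the region and the sum capacity obtained when only schedules produced by such protocols are allowed. The region is convex, since public randomness allows time sharing.

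\begin{claim}\label{cl:product}
Given $\cF_t$, the private states are independent. The state of a silent user has its prior distribution, conditioned on the event that it stays silent in rounds $1,\dots,t$ when shown this history.
\end{claim}
\begin{proof}
Use induction on $t$. Given $\cF_{t-1}$, the states are independent, and round $t$ reveals a separate function of each of them. This preserves independence, and conditions each state only on the value of its own function.
\end{proof}

\section{Distributed Algorithm}\label{sec:alg}
Fix a centralized schedule $\bQ$, which the users will try to imitate. The \emph{leverage} of user $i$ in a set $A\ni i$ is
\[
\lambda_i^A=\tr\big[(I+\bZ_A)^{-1}\bZ_i\big].
\]
Since $x/(1+x)\le\min\{1,\log(1+x)\}$,
\begin{equation}\label{eq:lev}
\sum_{i\in A}E\lambda_i^A\le\min\{r,\,C_A(\bQ)\}.
\end{equation}
Fix also \emph{priorities} $u_1,\dots,u_K\ge0$, which, like $\bQ$, are functions of all the channels and of the randomization. We say that they \emph{cover} $A$ if $u_i\ge\lambda_i^A$ for all $i\in A$. No one observes $\bQ$ or the priorities, but each user can evaluate their conditional expectations.

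The algorithm has a parameter $m\ge1$. It starts from $\hat\bQ^{(0)}=0$, and round $t$ consists of two steps.
\begin{enumerate}
\item Each silent user computes
\[
\pi_{i,t}=\min\big\{1,\ m\,E[u_i\mid\cF_{t-1},\bH_i]\big\},
\]
and reports $\bH_i$ if $\pi_{i,t}$ exceeds a fresh private threshold, uniform on $[0,1]$.
\item Let $\bar\bQ_{i,t}=E[\bQ_i\mid\cF_{t-1},\bH_i]$. The base station sets $\tilde\bQ_{i,t}=\bar\bQ_{i,t}$ if user $i$ reported earlier, $\tilde\bQ_{i,t}=\bar\bQ_{i,t}/\pi_{i,t}$ if it reports now, and $\tilde\bQ_{i,t}=0$ otherwise. It then updates
\begin{equation}\label{eq:update}
\hat\bQ_i^{(t)}=(1-\gamma_t)\hat\bQ_i^{(t-1)}+\gamma_t\tilde\bQ_{i,t},\qquad \gamma_t=\frac{2}{t+5}.
\end{equation}
\end{enumerate}
The output $\hat\bQ$ is the last iterate. For given $L$ and $N$, define
\begin{equation}\label{eq:eps}
\epsilon(\nu)=\frac{32}{(L+4)^2}+\frac{12\nu}{N}.
\end{equation}

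\begin{proposition}\label{prop:main}
Let $L\ge1$, $N>0$ and $\nu>0$, and assume $\sum_iEu_i\le\nu$. With a suitable $m$ and a suitable number of rounds, the algorithm is an $(L,N)$-protocol, $E\hat\bQ_i\preceq E\bQ_i$ for all $i$, and
\[
C_A(\hat\bQ)\ge\big(1-\epsilon(\nu)\big)C_A(\bQ)
\]
for every set $A$ which the priorities cover.
\end{proposition}

The proof is divided among the next three subsections. The first bounds the reports and the power. The second shows that a round closes a fraction $\gamma_t$ of the remaining gap, up to an error of order $\gamma_t^2$. The third sums the errors. A constant error coefficient in every round would give a loss of order $1/L$. We obtain $1/L^2$ because the main part of the coefficient is charged to users who report with certainty, and a user reports only once.

\subsection{Reporting Rate and Power}
\begin{claim}\label{cl:cost}
Each round has at most $m\nu$ reports on average, and $E\hat\bQ_i^{(t)}\preceq E\bQ_i$.
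\end{claim}
\begin{proof}
User $i$ reports in a given round with probability at most $mEu_i$. Averaging over the threshold gives $E[\tilde\bQ_{i,t}\mid\cF_{t-1},\bH_i]\preceq\bar\bQ_{i,t}$. Hence $E\tilde\bQ_{i,t}\preceq E\bQ_i$, and the claim follows from (\ref{eq:update}).
\end{proof}

\subsection{The Gain of a Single Round}
We state the estimate for general random matrices. Let $\xi_1,\xi_2,\dots$ be finitely many independent random elements. Let $\bS_0,\bS_1,\dots$ be positive semidefinite $r\times r$ random matrices, which may depend on all the $\xi_i$ and on further randomness. Assume that $\bS=\sum_{i\ge0}\bS_i\succeq I$, that $E\log\det\bS<\infty$, and that $\bar S_0=E\bS_0$ and $\bar\bS_i=E[\bS_i\mid\xi_i]$ are finite. For $i\ge1$, put
\[
\lambda_i=\tr(\bS^{-1}\bS_i),\qquad \bar\lambda_i=E[\lambda_i\mid\xi_i],
\]
and let $\pi_i$ be a function of $\xi_i$ with $\min\{1,m\bar\lambda_i\}\le\pi_i\le1$, where $m\ge1$. Fix $0<\gamma\le1/3$ and a deterministic matrix $Y\succeq I$. With fresh independent uniform variables $U_i$, let
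\[
\bV_i=\frac{\gamma}{\pi_i}\bar\bS_i\,\one\{U_i<\pi_i\},\qquad
\bX=(1-\gamma)Y+\gamma\bar S_0+\sum_{i\ge1}\bV_i ,
\]
where $\bV_i=0$ if $\pi_i=0$. The $\bV_i$ are independent.

\begin{claim}\label{cl:step}
We have
\[
E\log\det\bX\ge(1-\gamma)\log\det Y+\gamma E\log\det\bS-\Delta,
\]
where $\Delta=3\gamma^2\sum_{i\ge1}E\big[\bar\lambda_i\big(\tfrac1m+\one\{\pi_i=1\}\big)\big]$.
\end{claim}

The claim involves no bound on the size of the matrices, which is why our results hold at every SNR. Its proof rests on two estimates for the function
\[
g(W,V)=\tfrac13\log\det(I+3WV),\qquad W,V\succeq0,
\]
which is increasing in $W$ and concave in $V$. Let $\bW=\bX^{-1}$ and $\bW_i=(\bX-\bV_i)^{-1}$.

\begin{claim}\label{cl:upper}
For every realization,
\[
\gamma\tr(\bW\bar S_0)+\sum_{i\ge1}g(\bW_i,\bV_i)\le\gamma r-(1-\gamma)\log\det(\bW Y).
\]
\end{claim}
\begin{proof}
Let $\bM_0=\gamma\bW^{1/2}\bar S_0\bW^{1/2}$ and $\bM_i=\bW^{1/2}\bV_i\bW^{1/2}$. Their sum is
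\[
\bM=I-(1-\gamma)\bW^{1/2}Y\bW^{1/2},
\]
whose eigenvalues lie in $[0,1)$. The right side of the claim equals $\tr\chi(\bM)$, where
\[
\chi(x)=\gamma-(1-\gamma)\log\frac{1-x}{1-\gamma}.
\]
The function $\chi$ is convex, and its tangent at $\gamma$ is $x\mapsto x$. Define $\psi(x)=x$ on $[0,\gamma]$ and $\psi(x)=\chi(x)$ on $[\gamma,1)$. Then $\psi$ is convex, $\psi(0)=0$ and $x\le\psi(x)\le\chi(x)$. Hence
\[
\tr\chi(\bM)\ge\tr\psi(\bM)\ge\sum_{i\ge0}\tr\psi(\bM_i)\ge\tr\bM_0+\sum_{i\ge1}\tr\psi(\bM_i).
\]
The middle step is Rotfel'd's inequality \cite{Ro}. It holds because the block matrix $(\bM_i^{1/2}\bM_j^{1/2})_{i,j}$ has the same nonzero eigenvalues as $\bM$, and its spectrum majorizes that of its block diagonal.

For $i\ge1$, the eigenvalues of $\bM_i$ are $b/(1+b)$, where $b$ runs over the eigenvalues of $\bW_i\bV_i$. Moreover,
\[
\frac{d}{db}\,\psi\Big(\frac{b}{1+b}\Big)=\max\Big\{\frac1{(1+b)^2},\,\frac{1-\gamma}{1+b}\Big\}\ge\frac1{1+3b},
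\]
by the first term if $b\le1$ and by the second if $b\ge1$. Integrating from zero gives $\psi(b/(1+b))\ge\frac13\log(1+3b)$. Thus $\tr\psi(\bM_i)\ge g(\bW_i,\bV_i)$.
\end{proof}

\begin{claim}\label{cl:lower}
For every deterministic $W\succ0$,
\[
\gamma r+\gamma E\log\det(W\bS)\le\gamma\tr(W\bar S_0)+\sum_{i\ge1}E\,g(W,\bV_i)+\Delta .
\]
\end{claim}
\begin{proof}
Let $f(\mu,a)=\mu+\mu\log(a/\mu)$, with $f(0,a)=0$. This function is jointly concave, and $f(\mu,a)\le a$. Also,
\begin{equation}\label{eq:scalar}
f(\mu,a)\le\frac{\log(1+3\beta a)}{3\beta}+3\beta\mu^2\qquad\text{if }\beta>0\text{ and }3\beta\mu\le1.
\end{equation}
To see this, put $x=3\beta\mu$ and $y=3\beta a$. For $0<x<1$, concavity of the logarithm gives
\[
\log(1+y)\ge x\log\frac yx+(1-x)\log\frac1{1-x}\ge x\log\frac yx+x-x^2,
\]
which is (\ref{eq:scalar}). The endpoints follow by continuity.

Consider any decomposition $\bS=\sum_j\mathbf{P}_j$ into positive semidefinite pieces, and let $\mu_j=\tr(\bS^{-1}\mathbf{P}_j)$ and $a_j=\tr(W\mathbf{P}_j)$. The matrices $\bS^{-1/2}\mathbf{P}_j\bS^{-1/2}$ sum to $I$, so $\sum_j\mu_j=r$. Jensen's inequality in an eigenbasis of $\bS^{1/2}W\bS^{1/2}$ gives
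\begin{equation}\label{eq:pieces}
r+\log\det(W\bS)=r+\sum_j\tr\Big[\bS^{-1/2}\mathbf{P}_j\bS^{-1/2}\log\big(\bS^{1/2}W\bS^{1/2}\big)\Big]\le\sum_jf(\mu_j,a_j).
\end{equation}
We take $\bS_0$ as one piece, which contributes at most $\tr(W\bS_0)$. For $i\ge1$ there are three cases.

If $\pi_i=1$, split $\bS_i$ into rank-one pieces according to the spectral decomposition of $W^{1/2}\bS_iW^{1/2}$. The $a_j$ of these pieces are the eigenvalues of that matrix, and their $\mu_j$ sum to $\lambda_i$. Each $\mu_j$ is at most $1$, since the piece has rank one and is dominated by $\bS$. By (\ref{eq:scalar}) with $\beta=\gamma$, together they contribute at most $g(W,\gamma\bS_i)/\gamma+3\gamma\lambda_i$. By concavity, the expectation of this quantity given $\xi_i$ is at most
\[
\frac1\gamma\,g(W,\gamma\bar\bS_i)+3\gamma\bar\lambda_i .
\]

If $0<\pi_i<1$, keep $\bS_i$ as one piece. Given $\xi_i$, its expected contribution is at most $f(\bar\lambda_i,\tr W\bar\bS_i)$. Here $\pi_i\ge m\bar\lambda_i$, so (\ref{eq:scalar}) applies with $\beta=\gamma/\pi_i$. Since $1+\tr M\le\det(I+M)$ for $M\succeq0$, the contribution is at most
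\[
\frac{\pi_i}{\gamma}\,g\Big(W,\frac{\gamma}{\pi_i}\bar\bS_i\Big)+\frac{3\gamma\bar\lambda_i}{m}.
\]

If $\pi_i=0$, then $\bar\lambda_i=0$, so $\bS_i=0$ almost surely on this event, and it contributes nothing.

In the first two cases, the first term equals $E[g(W,\bV_i)\mid\xi_i]/\gamma$. Taking expectations in (\ref{eq:pieces}) and multiplying by $\gamma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:step}]
We may assume $E\log\det\bX<\infty$. Let $\bV_i'$ be a copy of $\bV_i$, independent of everything else. Since $\bW\preceq\bW_i$ and $\bW_i$ is independent of $\bV_i$,
\[
E\,g(\bW,\bV_i')\le E\,g(\bW_i,\bV_i')=E\,g(\bW_i,\bV_i).
\]
Average Claim~\ref{cl:lower} over $W$ drawn from the distribution of $\bW$. Using the last inequality and then Claim~\ref{cl:upper}, we get
\[
\gamma r+\gamma E\log\det\bW+\gamma E\log\det\bS\le\gamma r-(1-\gamma)\big(E\log\det\bW+\log\det Y\big)+\Delta .
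\]
Substituting $\log\det\bW=-\log\det\bX$ completes the proof.
\end{proof}

\subsection{Throughput Analysis}
Fix a covered set $A$, and let
\[
D_t=C_A(\bQ)-C_A(\hat\bQ^{(t)}),\qquad d=\sum_{i\in A}E\lambda_i^A .
\]
\begin{claim}\label{cl:rec}
After $L$ rounds,
\[
(L+4)(L+5)\,D_L\le20\,C_A(\bQ)+12\,d\Big(1+\frac Lm\Big).
\]
\end{claim}
\begin{proof}
Condition on $\cF_{t-1}$. By Claim~\ref{cl:product}, the channels of the silent users in $A$ are independent, and we take them as the $\xi_i$. Let $\bS_i=\bZ_i$ for these users. Let $\bS_0$ be $I$ plus the sum of $\bZ_i$ over the users in $A$ who have already reported, and let
\[
Y=I+\sum_{i\in A}\bH_i\hat\bQ_i^{(t-1)}\bH_i^\dagger,
\]
which is determined by the history. Then $\bS=I+\bZ_A$ and $\lambda_i=\lambda_i^A\le u_i$, so the $\pi_{i,t}$ satisfy the assumption of Claim~\ref{cl:step}. With $\gamma=\gamma_t\le1/3$, we have $\bX=I+\sum_{i\in A}\bH_i\hat\bQ_i^{(t)}\bH_i^\dagger$. Applying Claim~\ref{cl:step} and averaging over the history,
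\[
D_t\le(1-\gamma_t)D_{t-1}+3\gamma_t^2\Big(\rho_t+\frac dm\Big),
\]
where
\[
\rho_t=\sum_{i\in A}E\big[\lambda_i^A\,\one\{i\text{ is silent before round }t\text{ and }\pi_{i,t}=1\}\big].
\]
A user with $\pi_{i,t}=1$ reports in round $t$, so it is counted in at most one round. Hence $\sum_t\rho_t\le d$. Multiplying the recursion by $(t+4)(t+5)$ gives
\[
(t+4)(t+5)D_t\le(t+3)(t+4)D_{t-1}+12\Big(\rho_t+\frac dm\Big).
\]
Sum over $t$, and use $D_0=C_A(\bQ)$.
\end{proof}

By (\ref{eq:lev}), $d\le C_A(\bQ)$. If $N\ge L\nu$, run $L$ rounds with $m=N/(L\nu)$. By Claim~\ref{cl:rec}, the relative loss is at most
\[
\frac{32+12L^2\nu/N}{(L+4)(L+5)}\le\epsilon(\nu).
\]
If $\nu\le N<L\nu$, run $L'=\lfloor N/\nu\rfloor$ rounds with $m=1$. The relative loss is at most
\[
\frac{32+12L'}{(L'+4)(L'+5)}\le\frac{12}{L'+5}\le\frac{12\nu}{N}.
\]
If $N<\nu$, then $\epsilon(\nu)>1$, and we run no round. In all cases Claim~\ref{cl:cost} bounds the reports and the power, and Proposition~\ref{prop:main} follows.

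\section{Heterogeneous Users}\label{sec:hetero}
It remains to choose the priorities. Throughout this section the network is arbitrary, as in Section~\ref{sec:prelim}, and $\epsilon(\cdot)$ is given by (\ref{eq:eps}). Our main achievability result is the following.

\begin{theorem}\label{thm:sum}
Under individual or sum average power constraints, for all $L\ge1$ and $N>0$,
\[
\Cs(L,N)\ge\Big(1-\frac{32}{(L+4)^2}-\frac{12r}{N}\Big)\Cs .
\]
\end{theorem}
\begin{proof}
For a centralized schedule which meets the constraint, take $u_i=\lambda_i^{[K]}$. These priorities cover $[K]$, and by (\ref{eq:lev}) we may take $\nu=r$. Apply Proposition~\ref{prop:main} and take the supremum over the schedules.
\end{proof}

\begin{remark}
Suppose that the reports share a collision channel with collision feedback. The binary tree algorithm \cite{Ca} delivers $j$ simultaneous reports in $O(1+j)$ expected mini-slots, using only fresh coin flips. The protocol then takes $O(L+N)$ mini-slots on average. Thus $O(r/\varepsilon)$ mini-slots give a fraction $1-\varepsilon$ of the sum capacity, independently of $K$.
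\end{remark}

\subsection{Weighted Users}
Maximizing the sum rate may starve weak users. The next result shows that every feasible division of the rates can be approached as well.

\begin{theorem}\label{thm:region}
Under individual or sum average power constraints, if $\epsilon(\Cs)\le1$, then
\[
\big(1-\epsilon(\Cs)\big)\,\mathcal{C}\subseteq\mathcal{C}(L,N).
\]
\end{theorem}
\begin{proof}
Assume $\Cs>0$. The region $\mathcal{C}(L,N)$ is closed and convex, and it is preserved when rates are lowered. It therefore suffices to compare weighted sum rates with nonnegative weights. Label the users so that $w_1\ge\dots\ge w_K\ge w_{K+1}=0$. For any schedule, the polymatroid structure gives
\begin{equation}\label{eq:weighted}
\max_{R\in\mathcal{R}(\bQ)}\sum_iw_iR_i=\sum_{j=1}^K(w_j-w_{j+1})\,C_{[j]}(\bQ).
\end{equation}
Given a centralized schedule which meets the constraint, take $u_i=\lambda_i^{[i]}$. Leverage decreases as the set grows, so these priorities cover every $[j]$. The inequality $\tr(I-M)\le-\log\det M$, applied to $M=(I+\bZ_{[i]})^{-1}(I+\bZ_{[i-1]})$, gives
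\[
u_i\le\log\det(I+\bZ_{[i]})-\log\det(I+\bZ_{[i-1]}).
\]
Hence $\sum_iEu_i\le\Cs$. Proposition~\ref{prop:main} now bounds each term of (\ref{eq:weighted}).
\end{proof}

If the target schedule serves few streams, their number can be used instead.

\begin{corollary}\label{cor:streams}
Let $\bQ$ be a centralized schedule with $\sum_iE\rank\bQ_i\le s$, where $s>0$ and $\epsilon(s)\le1$. There is an $(L,N)$-protocol which achieves $(1-\epsilon(s))\mathcal{R}(\bQ)$, in which no user has a higher average power or a higher peak power than under $\bQ$.
\end{corollary}
\begin{proof}
Take $u_i=\rank\bQ_i$. Since $\bZ_i\preceq I+\bZ_A$, these priorities cover every set $A$, and Proposition~\ref{prop:main} applies. If $\tr\bQ_i\le P_i'$ always, then for a silent user
\[
\tr\bar\bQ_{i,t}\le P_i'\Pr(\bQ_i\ne0\mid\cF_{t-1},\bH_i)\le P_i'\,\pi_{i,t}.
\]
Thus $\tr\tilde\bQ_{i,t}\le P_i'$ for all $t$, and (\ref{eq:update}) preserves this bound.
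\end{proof}

\subsection{Per-Slot Total Power}
On the downlink, the total power is often limited in every slot. Rescaling after each round handles this case, with the same relative loss whenever the sum rate is at least $r$.

\begin{corollary}\label{cor:slot}
Let $\bQ$ be a centralized schedule with $\sum_i\tr\bQ_i\le P$ in every slot. There is an $(L,N)$-protocol which meets the same constraint and has sum rate at least
\[
C_{[K]}(\bQ)-\epsilon(r)\max\{r,\,C_{[K]}(\bQ)\}.
\]
\end{corollary}
\begin{proof}
Let $p_i=\tr\bQ_i/P$ and $p_0=1-\sum_{i\ge1}p_i$. Put $\bS_i=\bZ_i+p_iI$ and $u_i=\tr[(I+\bZ_{[K]})^{-1}\bS_i]$, so that $\sum_iu_i\le r$. Run the algorithm, but divide the right side of (\ref{eq:update}) by
\[
\zeta_t=1-\gamma_t+\gamma_t\Big(E[p_0\mid\cF_{t-1}]+\frac1P\sum_i\tr\tilde\bQ_{i,t}\Big).
\]
By induction, the total power never exceeds $P$. Also $E\zeta_t\le1$, so $E\log\zeta_t\le0$.

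Repeat the proof of Claim~\ref{cl:rec} with these $\bS_i$, taking $\bS_0$ to be $p_0I$ plus the $\bS_i$ of the users who have reported. Then $\bS=I+\bZ_{[K]}$ and
\[
\bX=\zeta_t\Big(I+\sum_i\bH_i\hat\bQ_i^{(t)}\bH_i^\dagger\Big).
\]
Hence $C_{[K]}(\hat\bQ^{(t)})\ge E\log\det\bX$, and Claim~\ref{cl:rec} holds with $d=\sum_iEu_i\le r$. Choose $m$ and the number of rounds as before.
\end{proof}

\section{The Need for Rounds}\label{sec:rounds}
We now show that the term $1/L^2$ cannot be removed by any subexponential number of reports.

\begin{theorem}\label{thm:rounds}
There is an absolute constant $c>0$ with the following property. If $L,N\ge1$ and $L^2\log(2rN)\le cr$, there is a network of finitely many single-antenna users, whose channels are independent unit vectors, in which
\[
\Cs(L,N)\le\Big(1-\frac c{L^2}\Big)\Cs .
\]
The power constraint can be taken to be of either type. The bound on the sum rate $C_{[K]}$ remains valid if silent users may also transmit, with powers that depend on their private states and on the history.
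\end{theorem}

The network consists of chains of users, in which the channel of each user determines which user is needed next. A centralized scheduler follows the chains to their ends, and spreads the received power evenly over all directions. A protocol with $L$ rounds cannot find the ends, and the following inequality measures the resulting imbalance.

\begin{claim}\label{cl:dual}
If $Z\succeq0$ and $\Gamma$ is Hermitian with $\|\Gamma\|\le1/2$, then
\[
\log\det(I+Z)\le r\log2+\tfrac12(\tr Z-r)+\tfrac12(\tr\Gamma Z-\tr\Gamma)+\tr\Gamma^2 .
\]
\end{claim}
\begin{proof}
Apply $\log\det M\le\tr M-r$ to $M=\frac12(I+\Gamma)(I+Z)$, whose eigenvalues are positive. Then use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.
\end{proof}

With unit-norm channels, $\tr\bZ_{[K]}$ is the total transmit power. Taking $\Gamma=0$, we see that $\Cs\le r\log2$ under the sum constraint $P=r$.

\subsection{The Network}
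We may assume that $r=J(2L+5)$ for an integer $J\ge1$, by letting all channels vanish on the surplus antennas. This reduces $r$ by a factor of at most two, which only affects $c$. Let
\[
k=J(L+2),\qquad B=\lceil256r^2N\rceil,
\]
and write $\mathbb{C}^r=\mathbb{C}^k\oplus\mathbb{C}^k\oplus\mathbb{C}^J$. We impose the sum constraint $P=r$.

There are $J$ disjoint \emph{chains}. Each has one node in layer $0$ and $B$ nodes in each of the layers $1,\dots,L+1$. Every node $v$ in layers $0,\dots,L$ has a pointer $\sigma(v)$, uniform over the next layer of its chain. The pointers are independent, and are drawn anew in each slot. Following them from layer $0$ gives a path $v_0,\dots,v_{L+1}$ in each chain. Let $T$ be the set of nodes on these paths, so that $|T|=k$. Each node carries a fixed unit vector $a_v\in\mathbb{R}^k$, and we put
\[
\bG=\sum_{v\in T}a_va_v^\dagger .
\]
The following claim is proved in Appendix~\ref{app:vectors}.

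\begin{claim}\label{cl:vectors}
There is an absolute constant $\kappa\ge1$ with the following property. Let $\phi=1/(2\kappa)$ and $\eta=\phi J/(16r)$. If $c$ is small enough, the vectors $a_v$ can be chosen so that, with probability at least $1-r^{-2}$ over the pointers,
\begin{equation}\label{eq:good}
\|\bG\|\le\kappa\qquad\text{and}\qquad\big|a_v^\dagger(\bG-I)a_v-\one\{v\in T\}\big|\le\eta\quad\text{for all nodes }v.
\end{equation}
\end{claim}

The users are of four kinds.
\begin{itemize}
\item Chain $j$ has two \emph{sources}, with channels $(0,\sqrt\phi\,a_{v_0},\pm e_j)/\sqrt{1+\phi}$, where $e_j$ is the $j$th standard basis vector.
\item Each node $v$ in layers $0,\dots,L$ is a \emph{link}, with channel $(a_v,a_{\sigma(v)},0)/\sqrt2$. We include $\sigma(v)$ in its private state, which can only help a protocol.
\item Each node $v$ in layer $L+1$ is a \emph{sink}, with channel $(a_v,0,0)$.
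\item There are finitely many \emph{fillers}, specified below. Each has a fixed channel of the form $(z,\omega z,0)/\sqrt2$, with $\|z\|=|\omega|=1$.
\end{itemize}
Only the links have random channels, and these are independent.

\subsection{Centralized Capacity}
\begin{claim}\label{cl:central}
The fillers can be chosen so that $\Cs\ge(1-r^{-2})\,r\log2$.
\end{claim}
\begin{proof}
Suppose that (\ref{eq:good}) holds. Give power $(1+\phi)/2$ to each source, $2\phi$ to each link in $T$, and $\phi$ to each sink in $T$. The cross terms of the two sources of a chain cancel, so the received covariance is $\diag(Y,I_J)$ for some $2k\times2k$ matrix $Y\succeq0$. Each node of $T$ appears once in each of the two diagonal blocks of $Y$, so both blocks equal $\phi\bG$. Therefore $Y\preceq2\phi\diag(\bG,\bG)\preceq I$.

The matrix $I-Y$ is positive semidefinite and has equal diagonal blocks. We decompose it by the standard argument for block Toeplitz matrices \cite{GB}. Write
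\[
I-Y=\begin{pmatrix}\Phi\\ \Phi'\end{pmatrix}\begin{pmatrix}\Phi\\ \Phi'\end{pmatrix}^{\dagger},
\]
with $\Phi$ and $\Phi'$ of size $k\times2k$. Since $\Phi\Phi^\dagger=\Phi'\Phi'^\dagger$, we have $\Phi'=\Phi U$ for a unitary $U$. Let $x_1,\dots,x_{2k}$ be an orthonormal eigenbasis of $U$, with eigenvalues $\omega_l$. Then $I-Y$ is the sum of the outer products of the vectors $(\Phi x_l,\omega_l\Phi x_l)$.

Include the nonzero ones among these vectors, normalized, as fillers. Do so for each of the finitely many pointer outcomes which satisfy (\ref{eq:good}). For each such outcome, there are now powers which give $\bZ_{[K]}=I$, with total power $r$ and sum rate $r\log2$. The scheduler uses such powers whenever they exist, and is idle otherwise.
\end{proof}

\subsection{Hidden Sinks}
Fix an $(L,N)$-protocol, in which silent users may transmit. Let $p_v$ be the power of user $v$, and assume that the total average power is at most $r$.

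\begin{claim}\label{cl:hidden}
There is an event $\mathcal{H}$ with $\Pr(\mathcal{H})\ge3/4$ such that
\[
E\Big[\one_{\mathcal{H}}\sum_{\text{sinks }v\in T}p_v\Big]\le\frac{2r}{B}.
\]
\end{claim}
\begin{proof}
Let $\delta=1/(8r)$. Let $q_{v,t}$ be the probability, given $\cF_{t-1}$, that link $v$ reports in round $t$. Then $\sum_{v,t}Eq_{v,t}\le N$. Let $\mathcal{X}_t$ be the set of links which reported before round $t$, or for which $q_{v,1}+\dots+q_{v,t}>\delta$. This set is determined by $\cF_{t-1}$, and
\[
E|\mathcal{X}_t|\le N+N/\delta\le2N/\delta .
\]

Fix a chain, with path $v_0,\dots,v_{L+1}$. Let $\mathcal{H}_0$ be the sure event. For $1\le t\le L$, let $\mathcal{H}_t$ be the event that $v_t\notin\mathcal{X}_t$ and $v_t$ does not report in round $t$.

Condition on $\cF_t$ and on the private states of all users outside layer $t$ of this chain. This determines $v_t$ and whether $\mathcal{H}_t$ occurs. On $\mathcal{H}_t$, by Claim~\ref{cl:product}, the state of $v_t$ has its prior distribution conditioned on an event of prior probability $\prod_{s\le t}(1-q_{v_t,s})\ge1-\delta\ge1/2$. Consequently, under this conditioning,
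\begin{equation}\label{eq:spread}
\text{on $\mathcal{H}_t$, each value of $v_{t+1}$ has probability at most $2/B$.}
\end{equation}
Applying (\ref{eq:spread}) at time $t-1$ gives
\[
\Pr(\mathcal{H}_{t-1},\ v_t\in\mathcal{X}_t)\le\frac2BE|\mathcal{X}_t|\le\frac{4N}{\delta B}\le\frac1{8r}.
\]
Next, condition on $\cF_{t-1}$ and on the states outside layer $t$. This determines $v_t$, which then reports in round $t$ with probability $q_{v_t,t}$. Hence
\[
\Pr(v_t\notin\mathcal{X}_t,\ v_t\text{ reports in round }t)\le\delta=\frac1{8r}.
\]
Together, these give $\Pr(\mathcal{H}_t^c)\le\Pr(\mathcal{H}_{t-1}^c)+1/(4r)$. Let $\mathcal{H}$ be the event that $\mathcal{H}_L$ occurs in every chain. Then $\Pr(\mathcal{H}^c)\le JL/(4r)\le1/4$.

Finally, the powers of the sinks are determined by $\cF_L$ and by their own states. By (\ref{eq:spread}) at time $L$, $E[\one_{\mathcal{H}_L}\,p_{v_{L+1}}]$ is at most $2/B$ times the total average power of the sinks of the chain. Summing over the chains proves the claim.
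\end{proof}

\subsection{Throughput Analysis}
Let $\mathcal{E}$ be the event that both $\mathcal{H}$ and (\ref{eq:good}) occur. For small $c$, the number $r$ is large, so $\Pr(\mathcal{E})\ge1/2$ and $2/B\le\eta$. Define
\[
\boldsymbol\Gamma=\diag(\bG-I,\ I-\bG,\ \phi I_J).
\]
Then $\tr\boldsymbol\Gamma=\phi J$, and $\|\boldsymbol\Gamma\|\le\kappa$ on $\mathcal{E}$. On this event, (\ref{eq:good}) bounds $h^\dagger\boldsymbol\Gamma h$ for the channel $h$ of each user:
\begin{itemize}
\item For a filler, it is zero.
\item For a source, it is at most $(-\phi(1-\eta)+\phi)/(1+\phi)\le\eta$.
\item For a link $v$, it is at most $\frac12(\one\{v\in T\}-\one\{\sigma(v)\in T\})+\eta\le\eta$, because $v\in T$ implies $\sigma(v)\in T$.
\item For a sink $v$, it is at most $\one\{v\in T\}+\eta$.
\end{itemize}
Let $\bZ$ be the received covariance under the protocol. By these bounds and Claim~\ref{cl:hidden},
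\[
E[\one_{\mathcal{E}}\tr\boldsymbol\Gamma\bZ]\le\eta r+\frac{2r}B\le2\eta r=\frac{\phi J}{8}.
\]
Apply Claim~\ref{cl:dual} with the matrix $\theta\one_{\mathcal{E}}\boldsymbol\Gamma$, where $\theta=\phi J/(4\kappa^2r)$. Its norm is at most $1/2$. Since $E\tr\bZ\le r$,
\begin{align*}
E\log\det(I+\bZ)&\le r\log2+\frac{\theta\phi J}{16}-\Pr(\mathcal{E})\Big(\frac{\theta\phi J}2-\theta^2\kappa^2r\Big)\\
&\le r\log2-\frac{\theta\phi J}{16}\ =\ r\log2-\frac{\phi^2r}{64\kappa^2(2L+5)^2}.
\end{align*}
The last term is at least $c_1r/L^2$ for an absolute constant $c_1>0$. By Claim~\ref{cl:central}, $r\log2\le\Cs+1/r$, and $1/r\le c_1r/(2L^2)$ when $c$ is small. Since $\Cs\le r$, the sum rate of the protocol is at most $(1-c_1/(2L^2))\Cs$.

For individual constraints, let $P_i$ be the average power of user $i$ in the schedule of Claim~\ref{cl:central}. That schedule remains feasible, and every feasible protocol meets the sum constraint, so the same bounds apply. Theorem~\ref{thm:rounds} follows.

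\section{The Need for Reports}\label{sec:reports}
The term $r/N$ is present even when all the channels are known in advance. The example is the complete graph, as in lower bounds for spectral sparsifiers \cite{BSS}.

\begin{theorem}\label{thm:reports}
If $r\le N\le r^2/1280$, there is a network of single-antenna users, with a power constraint of either type, in which for every $L$,
\[
\Cs(L,N)\le\Big(1-\frac{r}{1280N}\Big)\Cs .
\]
The same bound holds for every centralized schedule which serves at most $N$ users on average.
\end{theorem}
\begin{proof}
Assign to each pair $\{a,b\}\subseteq[r]$ a user with channel $(e_a+e_b)/\sqrt2$. Take $P=r$, or $P_i=2/(r-1)$. When all users have power $2/(r-1)$, the received covariance has the eigenvalue $2$ once and the eigenvalue $1-1/(r-1)$ with multiplicity $r-1$. Hence
\[
r\log2-1\le\Cs\le r\log2 .
\]

Consider a schedule which serves at most $N$ users on average. With probability at least $1/2$, it serves at most $2N$. On this event, regard the served users as the edges of a graph on $[r]$, and call a vertex \emph{heavy} if its degree exceeds $16N/r$. At most $r/4$ vertices are heavy. Define a symmetric matrix $\Gamma$ as follows. Let $\Gamma_{aa}=-1$ for heavy $a$, and $\Gamma_{aa}=1$ otherwise. Let $\Gamma_{ab}=-1$ for each edge with no heavy endpoint, and let all other entries be zero. Then $h^\dagger\Gamma h\le0$ for every served user, and
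\[
\tr\Gamma\ge\frac r2,\qquad\tr\Gamma^2\le r+4N\le5N,\qquad\|\Gamma\|\le1+\frac{16N}r\le\frac{17N}{r}.
\]
Apply Claim~\ref{cl:dual} with $\theta\Gamma$ on this event, where $\theta=r/(40N)$, and with the zero matrix otherwise. The sum rate is at most
\[
r\log2-\frac12\Big(\frac{\theta r}4-5N\theta^2\Big)=r\log2-\frac{r^2}{640N}\le\Cs-\frac{r^2}{1280N}.
\]
Since $\Cs\le r$, Theorem~\ref{thm:reports} follows.
\end{proof}

Theorems~\ref{thm:sum}, \ref{thm:rounds} and~\ref{thm:reports} now give the trade-off.

\begin{corollary}\label{cor:tradeoff}
Let $\epsilon^*(r,L,N)$ be the supremum of $1-\Cs(L,N)/\Cs$ over all networks with $r$ base station antennas and $\Cs>0$. If $r\le N\le r^2/1280$ and $L^2\log(2rN)\le cr$, then
\[
\frac12\min\Big\{c,\frac1{1280}\Big\}\Big(\frac1{L^2}+\frac rN\Big)\le\epsilon^*(r,L,N)\le32\Big(\frac1{L^2}+\frac rN\Big).
\]
\end{corollary}

In terms of a target loss $\varepsilon$, the values $L=\lceil8/\sqrt\varepsilon\rceil$ and $N=24r/\varepsilon$ suffice in every network. Conversely, let $\varepsilon<1/1280$ and $r\ge1/\varepsilon$, and suppose that $\epsilon^*(r,L,N)\le\varepsilon$. Theorem~\ref{thm:reports}, applied with $\max\{N,r\}$ reports, forces $N\ge r/(1280\varepsilon)$. Theorem~\ref{thm:rounds} then forces either $L\ge\sqrt{c/\varepsilon}$ or $N>e^{\varepsilon r}/(2r)$.

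\section{Conclusion}\label{sec:conc}
We showed that independent heterogeneous users with known statistics can approach the centralized multi-user MIMO capacity by self-selection. The numbers of rounds and reports needed for the sum capacity do not depend on the number of users, their distributions or the SNR. In the range of Corollary~\ref{cor:tradeoff}, the worst-case loss is of order $1/L^2+r/N$.

Several questions remain. The algorithm uses exact reports and conditional expectations of a centralized schedule, and we have not bounded the cost of quantizing the former or computing the latter. Our guarantees do not cover linear receivers. The converses use specially designed networks, so particular fading models may need fewer rounds. Finally, we do not know whether the number of reports in Theorem~\ref{thm:region} has the best order.

\appendix
\section{Proof of Claim~\ref{cl:vectors}}\label{app:vectors}
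Draw all the entries of all the $a_v$ independently and uniformly from $\{\pm k^{-1/2}\}$, and fix an outcome of the pointers. We use two standard estimates.

First, there is an absolute constant $\kappa\ge1$ such that a $k\times k$ matrix of independent signs has norm at most $\sqrt{\kappa k}$, except with probability $2e^{-k}$ \cite[Theorem 4.4.5]{Ve}. Thus $\Pr(\|\bG\|>\kappa)\le2e^{-k}$.

Second, fix a node $v$ and condition on $a_v$. The variables $k(a_w^\dagger a_v)^2$, for $w\in T\setminus\{v\}$, are independent and have mean one, and their sub-exponential norms are bounded by an absolute constant. By Bernstein's inequality \cite[Theorem 2.8.1]{Ve}, for an absolute constant $c_2>0$,
\[
\Pr\bigg(\Big|\sum_{w\in T\setminus\{v\}}(a_w^\dagger a_v)^2-\frac{|T\setminus\{v\}|}{k}\Big|>\frac\eta2\bigg)\le2e^{-c_2\eta^2k}.
\]
Outside this event, $a_v^\dagger(\bG-I)a_v$ differs from $\one\{v\in T\}$ by at most $\eta/2+1/k$.

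We have $k\ge r/3$ and $\eta\ge\phi/(112L)$. By the assumption of Theorem~\ref{thm:rounds}, $\eta^2k$ is therefore at least an absolute constant times $c^{-1}\log(2rN)$. In particular, $1/k\le\eta/2$ for small $c$. There are at most $kB\le(2rN)^9$ nodes, so (\ref{eq:good}) fails with probability at most
\[
2e^{-k}+2(2rN)^9e^{-c_2\eta^2k}\le r^{-2}
\]
when $c$ is small enough. This holds for every outcome of the pointers. Averaging over the pointers, we find a fixed choice of the vectors for which (\ref{eq:good}) fails with probability at most $r^{-2}$. \qed

\end{document}
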